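# The Price of Concurvity in Feature-Distributed Sparse Additive Models: Minimax Rates and Reweighted Decorrelation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of a data set are divided among machines, decorrelation is meant to remove the need for assumptions on their dependence. We determine how far this is possible for sparse additive models. Let $\alpha>1/2$ be the smoothness of the components and $\phi\in[0,1]$ the concurvity constant of the design. Up to factors polynomial in the sparsity and in $\log p$, the minimax prediction error over all interactive protocols is
$$n^{-\frac{2\alpha}{2\alpha+1}}+n^{-\frac12}(1+n\phi^2)^{-\frac{2\alpha-1}{4\alpha+1}}.$$
This holds for every communication budget between the cost of one decorrelation step and a constant multiple of $p$ bits. The centralized rate is therefore attainable exactly when $\phi$ is at least about $n^{-1/(8\alpha+4)}$. For $\phi\le n^{-1/2}$, no protocol improves on the exponent of the slow rate $n^{-1/2}$, however smooth the components are. The upper bound is attained by a reweighted decorrelation algorithm that tolerates arbitrarily many common factors. We also determine the signal strength needed for sure screening.

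*Keywords:* Additive model; Communication complexity; Concurvity; Decorrelation; Feature space partition; Minimax rate.

## 1 Introduction

Large data sets are often stored on several machines, and communication then limits what can be learned from them. When the *observations* are divided, these limits are well understood for sparse and nonparametric problems (Braverman et al. 2016; Zhu and Lafferty 2018; Szabó and van Zanten 2020). Much less is known when the *features* are divided. In that case no machine can see how its covariates depend on those stored elsewhere, and this dependence can hide an important variable.

We study this difficulty for the additive model (Stone 1985)
$$y_i=\sum_{j=1}^p f_j(x_{ij})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $p\gg n$ and at most $s$ components are nonzero. Its centralized theory is developed in Ravikumar et al. (2009), Meier et al. (2009), Raskutti et al. (2012) and Tan and Zhang (2019). For fixed $s$, best subset selection has prediction error of order $n^{-2\alpha/(2\alpha+1)}+(\log p)/n$, regardless of the dependence among covariates.

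We next review feature-distributed methods. Wang et al. (2016) proposed multiplying a linear model by a decorrelating matrix before fitting local submodels; see also Jia and Rohe (2015). He et al. (2022) extended this idea to (1) with the DDAC-SpAM algorithm, in which each of $m$ machines transmits an $n\times n$ matrix. Their selection theorem has no irrepresentable condition. It does assume that the decorrelated basis matrix is uniform on a Stiefel manifold, which restricts the design. Bellet et al. (2015) and Huang and Tsay (2023) give greedy methods whose communication is essentially free of $p$.

Lower bounds for divided features are available for correlation estimation (Hadar et al. 2019), restricted classes of optimization algorithms (Chen et al. 2016), and inference in linear regression (arXiv:2612.12417). A related literature concerns running time. Zhang et al. (2014) give conditional hardness of sparse estimation on ill-conditioned designs, and Chandrasekaran et al. (2025) avoid conditioning assumptions for random supports. To our knowledge, the communication-constrained minimax rate for (1) was not known.

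In this paper we find that rate as a function of the dependence among covariates. The lower bound is unconditional, allows unlimited interaction and computation, and needs only two active variables. It shows that no form of decorrelation can dispense with assumptions on the design. The matching algorithm has the same order of communication as DDAC-SpAM. It retains the centralized rate even when the smallest eigenvalue of the design decays polynomially in $n$, with no bound on the largest.

Section 2 describes the model and the protocols. Section 3 presents the algorithm, and Section 4 states the results. We conclude in Section 5. All proofs are in the supplementary material.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or sequence and the $L^2[0,1]$ norm of a function. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive constants depending only on $\alpha$. We assume $p\ge n$ and that $n$ exceeds such a constant.

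## 2 Sparse Additive Model

The rows $x_i\in[0,1]^p$ are i.i.d., and the errors are i.i.d. $\mathcal N(0,1)$ and independent of the rows. Write $X_j$ for the $j$th column, $Y$ for the response vector, and $\mu=\sum_jf_j(X_j)\in\mathbb R^n$, with functions applied entrywise. Let $\psi_{2l-1}(x)=\sqrt2\cos(2\pi lx)$ and $\psi_{2l}(x)=\sqrt2\sin(2\pi lx)$.

**Condition 1.** For a fixed $\alpha>1/2$, each $f_j=\sum_{k\ge1}\beta_{jk}\psi_k$ satisfies $\sum_kk^{2\alpha}\beta_{jk}^2\le1$. The set $S=\{j:f_j\ne0\}$ has at most $s$ elements.

**Condition 2.** Each covariate has a density bounded by $5$.

**Condition 3.** For all $g_1,\dots,g_p\in L^2[0,1]$ with $\int g_j=0$,
$$E\Big\{\sum_jg_j(x_{1j})\Big\}^2\ge\phi\sum_j\|g_j\|^2.$$

The number $5$ can be replaced by any larger constant. Condition 3 is vacuous when $\phi=0$. With uniform marginals, the best $\phi$ is the bottom of the spectrum of additive principal components, the usual measure of concurvity (Donnell et al. 1994). For a Gaussian copula it is the smallest eigenvalue of the correlation matrix.

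The columns are divided among $m\ge2$ local machines, none holding more than $2p/3$ of them. All local machines and a central machine know $Y$. A *$B$-bit protocol* exchanges at most $B$ bits in total, over any number of rounds and with shared randomness. The central machine then outputs $\hat\mu\in\mathbb R^n$, which need not be sparse or additive.

Let $R(B,\phi)$ be the infimum of all $t$ for which some $B$-bit protocol satisfies
$$\mathrm P\big(n^{-1}\|\hat\mu-\mu\|^2\le t\big)\ge3/4$$
under every distribution obeying Conditions 1–3. Our algorithm uses only links to the central machine. Our lower bounds hold even if every message is seen by all machines.

## 3 Reweighted DDAC-SpAM Algorithm

DDAC-SpAM gives all variables equal weight in its decorrelating matrix. We instead decorrelate repeatedly, each time doubling the weights of variables that remain associated with the response. This update follows the reweighting methods of Littlestone (1988) and Clarkson (1995).

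Let $\kappa=2\sum_kk^{-2\alpha}$ and $\lambda_k=k^{-2\alpha}/\kappa$. The kernel $K(x,x')=\sum_k\lambda_k\psi_k(x)\psi_k(x')$ satisfies $K(x,x)\le1$. For a sufficiently large constant $C_1$, put
$$N=\lceil5s\log p\rceil,\qquad n_1=\lfloor n/N\rfloor,\qquad d_0=\Big\lfloor\Big(\frac{n_1\phi^2}{C_1s^2}\Big)^{2/(4\alpha+1)}\Big\rfloor .$$

**Algorithm 1 (Divide, decorrelate and reweight).** The input is an integer $1\le d\le d_0$. Set $H=n_1d^{-2\alpha}$, $A=\emptyset$ and $w_j=1$ for all $j$. Repeat the following steps $N$ times, each time on a fresh batch of $n_1$ rows.

1. Set $\pi_j=w_j/\sum_lw_l$. Add to $A$ every $j$ with $\pi_j>1/n_1$.
2. Let $K_j$ be the kernel matrix of variable $j$ on the batch. Each machine sends its part of $\bar K=\sum_j\pi_jK_j$, rounded so that the total error is symmetric with operator norm at most $1$. The central machine adds $2I$ and returns the resulting matrix $M$. Thus
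$$I+\bar K\preceq M\preceq3(I+\bar K).\tag{2}$$
3. Let $\widetilde Y$ be $M^{-1/2}$ times the batch response. For each of its variables, a machine computes
$$\widetilde K_j=M^{-1/2}K_jM^{-1/2},\quad P_j=\widetilde K_j(\widetilde K_j+HI)^{-1},\quad T_j=\widetilde Y^{\mathrm T}P_j\widetilde Y-\operatorname{tr}(P_jM^{-1}).$$
4. Find the smallest power of two $t\in[1,n^4]$ with $\sum_{j:T_j\ge t}\pi_j\le1/(4s)$. If there is one, double $w_j$ whenever $T_j\ge t$.

The output $A$ has at most $Nn_1\le n$ elements.

The variables outside $A$ will have small components, but discarding them would lose too much accuracy. The second algorithm fits them jointly with a correction to the fit on $A$. Define
$$d=\max\{1,\min(d_0,\lfloor n^{1/(2\alpha+1)}\rfloor)\},\qquad\rho=C_2\,s\,d^{-\alpha}\sqrt{n\log p},\tag{3}$$
with $C_2$ sufficiently large, and let $|\theta|_d^2=\sum_k\theta_k^2\max\{1,(k/d)^{2\alpha}\}$.

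**Algorithm 2 (Conquer).**

1. Run Algorithm 1 with $d$ from (3), or set $A=\emptyset$ if $d_0=0$. Send the columns in $A$, rounded, to the central machine.
2. For $J\subset A$, let $V_J$ be the span of $\psi_1,\dots,\psi_d$ evaluated at the transmitted columns in $J$. Let $\hat g$ minimize $\|Y-g\|$ over $g\in\bigcup_{|J|\le s}V_J$.
3. Put
$$\mathcal A_0=\bigcup_{J\subset A,\,|J|\le2s}\{v\in V_J:\|v\|\le\rho\},\qquad\mathcal A_j=\Big\{n^{-1/2}\sum_k\theta_k\psi_k(X_j):|\theta|_d\le\rho\Big\}.$$
Run $n$ Frank–Wolfe steps for minimizing $\|Y-v\|^2$ over
$$\mathcal C=\hat g+\operatorname{conv}(\mathcal A_0)+\operatorname{conv}\Big(\bigcup_{j=1}^p\mathcal A_j\Big)+\{e:\|e\|\le n^{-2}\},$$
and output the last iterate $\hat\mu$.

**Remark 1.** In a Frank–Wolfe step, the central machine sends out the residual and each local machine returns its best vector from $\bigcup_j\mathcal A_j$, as in Bellet et al. (2015). The central machine handles $\mathcal A_0$. The small ball in $\mathcal C$ absorbs rounding errors.

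We now count communication. The matrices in Algorithm 1 contain $O(Nmn_1^2)$ numbers. Its weights are integers of $O(N)$ bits, and their partial sums cost $O(mN^2\log n)$ bits altogether. Algorithm 2 sends $O(mn^2)$ numbers. Rounding to a fixed negative power of $mn$ suffices throughout, and Algorithm 2 stops if $\|Y\|>n$. Since $N\le n$ whenever $d_0\ge1$, the total is $O\{mn^2\log(mn)\}$ bits. The only exhaustive searches are over subsets of $A$.

## 4 Theoretical Results

Define
$$r_n(\phi)=n^{-\frac{2\alpha}{2\alpha+1}}+n^{-\frac12}(1+n\phi^2)^{-\frac{2\alpha-1}{4\alpha+1}}.$$

**Theorem 1.** *For every $\phi\in[0,1]$ and $B\ge Cmn^2\log(mn)$,*
$$R(B,\phi)\le Cs^3(\log p)^{3/2}\,r_n(\phi).$$

**Theorem 2.** *For every $\phi\in[0,1]$, $s\ge2$ and $B\le cp$,*
$$R(B,\phi)\ge c(\log n)^{-1/2}\,r_n(\phi).$$

Comparing the two terms of $r_n(\phi)$ gives three regimes.

**Corollary 1.** *Suppose $s\ge2$, $s\log p=n^{o(1)}$ and $Cmn^2\log(mn)\le B\le cp$. Then, up to a factor $n^{o(1)}$,*
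$$R(B,\phi)=\begin{cases}n^{-\frac{2\alpha}{2\alpha+1}},&\phi\ge n^{-\frac1{8\alpha+4}},\\[2pt] n^{-\frac{8\alpha-1}{8\alpha+2}}\,\phi^{-\frac{4\alpha-2}{4\alpha+1}},&n^{-\frac12}\le\phi\le n^{-\frac1{8\alpha+4}},\\[2pt] n^{-\frac12},&\phi\le n^{-\frac12}.\end{cases}$$

For $\alpha=2$, the smoothness used by He et al. (2022), the rates are $n^{-4/5}$, $n^{-5/6}\phi^{-2/3}$ and $n^{-1/2}$. Dividing the features leaves the exponent unchanged until $\phi$ falls below $n^{-1/20}$. Past that point, raising the budget all the way to $cp$ bits cannot repair the loss. Sending the whole design takes $O(np\log n)$ bits. Hence, when $p$ is superpolynomial in $n$, the transition to the centralized rate occurs at $B=p^{1+o(1)}$.

The same arguments locate the threshold for sure screening.

**Theorem 3.** *(a) Under Conditions 1–3 with $\phi>0$, run Algorithm 1 with $d=d_0$, taking $A=\emptyset$ if $d_0=0$. With probability at least $0.99$, $A$ contains every $j$ such that*
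$$\|f_j\|^2>Cs\Big(\frac{n\phi^2}{s^3\log p}\Big)^{-\frac{4\alpha}{4\alpha+1}}.$$

*(b) Let $\phi\le1/16$, $s\ge2$ and $B\le cp$. Consider any $B$-bit protocol that outputs a list of at most $p/12$ variables. There is a distribution satisfying Conditions 1–3, with $|S|=2$ and*
$$\min_{j\in S}\|f_j\|^2\ge c(1+n\phi^2)^{-\frac{4\alpha}{4\alpha+1}},$$
*under which the list contains $S$ with probability at most $1/2$.*

This threshold is the nonparametric testing rate (Ingster and Suslina 2003) at sample size $n\phi^2$. Part (b) applies in particular to DDAC-SpAM whenever its messages total at most $cp$ bits.

The two thresholds explain the new exponent. Screening finds all components larger than about $d^{-\alpha}$, where $d\approx(n\phi^2)^{2/(4\alpha+1)}$. The remaining components can be fitted through their convex hull, at cost $d^{-\alpha}\sqrt{d/n}$. The main step in Theorem 2 is to build one design on which both limitations apply at once.

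## 5 Discussion

We have determined how concurvity affects feature-distributed estimation of sparse additive models. Reweighted decorrelation attains the optimal rate at essentially the communication cost of one decorrelation step, and the remaining dependence on $\phi$ is unavoidable.

The bounds differ by $s^3(\log p)^{3/2}(\log n)^{1/2}$, so they do not settle the exponent when $s$ or $\log p$ grows polynomially in $n$. The algorithm also takes $\alpha$, $s$, $\phi$ and the noise variance as known. Closing this gap and adapting to these parameters remain open.

## Supplementary Material

Lemmas S.1–S.3 analyze Algorithm 1, and Lemmas S.4–S.6 prepare the lower bounds. The proofs of Theorems 1–3 follow.

In Lemmas S.1 and S.2 we consider one round of Algorithm 1 and condition on the earlier rounds, so $\pi$ is fixed. The vectors $\mu_j=f_j(X_j)$ and $\mu$ are restricted to the current batch. Define
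$$V=n_1\sum_{j\in S}\sum_k\frac{\beta_{jk}^2}{1+n_1\pi_j\lambda_k},\qquad Q=\mu^{\mathrm T}M^{-1}\mu,\qquad q_j=\mu_j^{\mathrm T}M^{-1}\mu_j.$$
The requirement $d\le d_0$ gives
$$\phi^2H\ge C_1s^2\sqrt d.\tag{S.1}$$
In the next two proofs, the constants $c,C$ do not depend on $C_1$.

**Lemma S.1.** *If $V>sH$, then with probability at least $0.97$, $Q\ge\phi V/2400$ and $\sum_{j\in S}q_j\le500V$.*

**Proof.** Let $P$ be the law of a row and $f=\sum_jf_j$, so $|f|\le s\sqrt\kappa$. Let $\mathcal T$ be the integral operator on $L^2(P)$ with kernel $\sum_j\pi_jK(x_j,x_j')$. Put $r=(I+n_1\mathcal T)^{-1}f$ and
$$q=n_1\langle f,r\rangle_P=n_1\|r\|_P^2+n_1^2\langle r,\mathcal Tr\rangle_P.$$
The variational formula for ridge regression and Condition 3 give
$$q=\min_\theta\Big\{n_1\Big\|f-\sum_{j,k}\theta_{jk}\psi_k(x_j)\Big\|_P^2+\sum_{j,k}\frac{\theta_{jk}^2}{\pi_j\lambda_k}\Big\}\ge\phi\min_\theta\sum_{j,k}\Big\{n_1(\beta_{jk}-\theta_{jk})^2+\frac{\theta_{jk}^2}{\pi_j\lambda_k}\Big\}=\phi V.$$
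In particular $q\ge C_1s^2$, by (S.1).

Let $\mathbf r$ be the vector of values of $r$ on the batch. Then $\mathbf r^{\mathrm T}\mu$ has mean $q$ and variance at most $n_1\kappa s^2\|r\|_P^2\le\kappa s^2q$. The diagonal entries of $\bar K$ are at most $1$, so (2) gives
$$E(\mathbf r^{\mathrm T}M\mathbf r)\le3\{2n_1\|r\|_P^2+n_1^2\langle r,\mathcal Tr\rangle_P\}\le6q.$$
By the Chebyshev and Markov inequalities, $\mathbf r^{\mathrm T}\mu\ge q/2$ and $\mathbf r^{\mathrm T}M\mathbf r\le600q$ with probability at least $0.98$. On this event,
$$Q\ge(\mathbf r^{\mathrm T}\mu)^2/(\mathbf r^{\mathrm T}M\mathbf r)\ge q/2400.$$

Since $M\succeq I+\pi_jK_j$, for every $\theta$ we also have
$$q_j\le\Big\|\mu_j-\sum_k\theta_{jk}\psi_k(X_j)\Big\|^2+\sum_k\frac{\theta_{jk}^2}{\pi_j\lambda_k}.$$
Take $\theta$ to be the minimizer in the second minimum above. Condition 2 gives $E\sum_{j\in S}q_j\le5V$, and Markov's inequality completes the proof. ∎

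**Lemma S.2.** *If $V>sH$, then with probability at least $0.8$ the round doubles the weight of some $j\in S$.*

**Proof.** Condition on a batch design for which the conclusion of Lemma S.1 holds. Put $z=M^{-1/2}\mu$, $G_j=z^{\mathrm T}P_jz$ and $G=\max_{j\in S}G_j$.

*Moments.* The eigenvalues of $\widetilde K_j$ are at most those of $K_j$. Separating the first $d$ basis functions gives
$$\operatorname{tr}P_j\le d+2n_1H^{-1}\sum_{k>d}\lambda_k\le Cd.$$
Now $\widetilde Y\sim\mathcal N(z,M^{-1})$, with $M^{-1}\preceq I$ and $0\preceq P_j\preceq I$. Hence
$$ET_j=G_j,\qquad\operatorname{var}T_j\le4G_j+Cd.\tag{S.2}$$

*Some active variable has a large mean.* By Condition 1, $M^{-1/2}\mu_j=\widetilde K_j^{1/2}a_j$ for a vector with $\|a_j\|^2\le\kappa$. The Cauchy–Schwarz inequality gives
$$(z^{\mathrm T}M^{-1/2}\mu_j)^2\le G_j\,a_j^{\mathrm T}(\widetilde K_j+HI)a_j\le G_j(q_j+\kappa H).$$
Since $Q=\sum_{j\in S}z^{\mathrm T}M^{-1/2}\mu_j$, it follows that $Q^2\le(500+\kappa)sGV$. Together with $Q\ge\phi V/2400$, this yields
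$$G\ge c\phi Q/s,\qquad G\ge c\phi^2H\ge cC_1s^2\sqrt d.\tag{S.3}$$

*Few variables have a large statistic.* Since $P_j\preceq\widetilde K_j/H$ and $\bar K\preceq M$, we have $\sum_j\pi_jG_j\le Q/H$. Apply Markov's inequality to the variables with $G_j\ge G/8$ and Chebyshev's inequality to the others. By (S.1)–(S.3),
$$E\sum_{j:T_j\ge G/4}\pi_j\le\frac{8Q}{HG}+\frac{C(G+d)}{G^2}\le\frac{C}{C_1s}.$$

For large $C_1$, two events therefore hold together with conditional probability at least $0.9$: the variables with $T_j\ge G/4$ have total mass at most $1/(4s)$, and the active variable attaining $G$ has $T_j\ge G/2$. As $4\le G\le\|\mu\|^2\le n^4$, an allowed threshold lies in $[G/4,G/2]$. The threshold chosen is no larger, so that active variable is doubled. ∎

**Lemma S.3.** *With probability at least $0.99$, the output of Algorithm 1 satisfies*
$$\sum_{j\notin A}\|f_j\|^2\le2sd^{-2\alpha}.\tag{S.4}$$

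**Proof.** Call a round successful if $V\le sH$ or an active weight doubles. By Lemma S.2 and the Azuma–Hoeffding inequality, at least $0.7N$ rounds are successful with probability at least $1-e^{-0.02N}\ge0.99$.

Suppose that this happens and $V>sH$ in every round. Then some active weight ends at no less than $2^{0.7N/s}$. The total weight grows by a factor of at most $1+1/(4s)$ per round, so $2^{0.7N/s}\le pe^{N/(4s)}$. This contradicts $N\ge5s\log p$.

Hence $V\le sH$ in some round. In that round every $j\notin A$ has $n_1\pi_j\lambda_k\le1$, so $\sum_{j\notin A}\|f_j\|^2\le2V/n_1\le2sd^{-2\alpha}$. ∎

For the lower bounds, merge the local machines into two groups, each holding at least $p/3$ columns. Denote their column sets by $I_1$ and $I_2$. The next lemma uses the rectangle property and the additivity of information, as in arguments for set disjointness (Razborov 1992; Bar-Yossef et al. 2004).

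**Lemma S.4.** *Let $(W_1,W_2,Z)$ have any joint law, where $Z$ includes $Y$. Independently, draw $J_1\in I_1$ and $J_2\in I_2$ uniformly, and set $X_{J_k}=W_k$. Given these variables, draw all other columns independently, those in $I_k$ from a law $\nu_k(\cdot\mid Z)$. Suppose that, for $k=1,2$, the law of $(W_k,Z)$ is within total variation distance $\eta$ of $\nu_k(dw\mid z)P_Z(dz)$.*

*Let $\Pi$ be the transcript of a $B$-bit protocol, together with its shared randomness. Then the joint law of $(W_1,W_2,Z,J_1,J_2,\Pi)$ is within total variation distance*
$$2\eta+\sqrt{6B/p}$$
*of a law in which $(W_1,W_2,Z,J_1,J_2)$ is unchanged and $\Pi$ is generated from $Z$ alone. The same holds after adjoining any latent variables used to generate $(W_1,W_2,Z)$.*

**Proof.** Include the shared randomness in $Z$. Let $P_0$ be the law under which $Z\sim P_Z$ and all columns, including $J_1$ and $J_2$, are drawn independently from $\nu_1$ or $\nu_2$. Define
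$$\ell_j(w)=\frac{P_0(\Pi\mid Z,X_j=w)}{P_0(\Pi\mid Z)}.$$
Conditional independence of the columns gives $\sum_jI(\Pi;X_j\mid Z)\le B$ under $P_0$. By the Pinsker and Jensen inequalities,
$$E_0\{1-\ell_{J_k}(X_{J_k})\}_+\le\sqrt{3B/(2p)}.\tag{S.5}$$

Given $Z$, the probability of a transcript is a function of the columns in $I_1$ times a function of those in $I_2$. Integrating out the unplanted columns shows that the actual conditional probability of $\Pi$ is
$$P_0(\Pi\mid Z)\,\ell_{J_1}(W_1)\,\ell_{J_2}(W_2)$$
wherever $P_0(\Pi\mid Z)>0$.

Let $P'$ be the actual law, modified by drawing $\Pi$ from $P_0(\cdot\mid Z)$. Its distance from the actual law is
$$E'\{1-\ell_{J_1}(W_1)\ell_{J_2}(W_2)\}_+\le\sum_{k=1}^2E'\{1-\ell_{J_k}(W_k)\}_+.$$
The $k$th term is the expectation of a $[0,1]$-valued function of $(W_k,Z)$. It therefore differs from the left side of (S.5) by at most $\eta$. ∎

**Lemma S.5.** *Let $\omega_1,\dots,\omega_L$ be independent uniform signs. Let $e_1,\dots,e_L$ be fixed orthogonal vectors with $c\le\|e_l\|^2\le C$. Suppose one observes $\sum_l\omega_le_l$ plus standard Gaussian noise, together with independent side information. Every estimator of $\sum_l\omega_le_l$ has squared error at least $c'L$, with probability tending to one uniformly as $L\to\infty$.*

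**Proof.** Estimate $\omega_l$ by the sign of the estimator's inner product with $e_l$. Each wrong sign contributes at least $c$ to the squared error. Given the data the signs are independent, so the number of mistakes stochastically dominates that of the coordinatewise Bayes rule. The mistakes of that rule are independent, and each has probability at least $\Phi(-\sqrt C)$, where $\Phi$ is the standard normal distribution function. Hoeffding's inequality applies. ∎

We now construct the hard distributions. Fix a smooth odd function $\chi$, compactly supported in $(-1/2,1/2)$, with $\chi(x)=x$ on $[-1/4,1/4]$. For $\gamma\in\mathbb R^d$, put
$$F_\gamma(x)=\sum_{u=1}^d\gamma_u\,\chi(dx-u+1/2).$$
This function integrates to zero, and its derivative of integer order $l$ has norm at most $C_ld^l\max_u|\gamma_u|$. By Hölder's inequality on the Fourier coefficients, its Sobolev norm in Condition 1 is at most $Cd^\alpha\max_u|\gamma_u|$.

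Let $\phi\le1/16$. For a small constant $c_0$, set
$$\delta=8\phi,\qquad d=\lceil(1+n\phi^2)^{2/(4\alpha+1)}\rceil,\qquad b=c_0d^{-\alpha},\qquad\tau=(20\sqrt{\log n})^{-1},$$
$$\Delta=\lfloor\tau b\sqrt{n/d}\rfloor,\qquad L=d\Delta,\qquad\epsilon=\sqrt{L/n}.$$
Suppose for now that $\Delta\ge1$. Note that $L\le\sqrt n$.

*Parameters.* The map $\Gamma(t)=\Phi^{-1}\{(\Phi(t)+1/2)\bmod1\}$ preserves $\mathcal N(0,1)$, is invertible almost everywhere, and satisfies $|\Gamma(t)-t|\ge2\Phi^{-1}(3/4)>1$. Independently for each $u\le d$, draw a uniform sign $\sigma_u$, a uniform vector $v_u\in\{\pm\epsilon\}^\Delta$, and $a_u\sim\mathcal N(0,\tau^2I_\Delta)$. With $t_u=a_u^{\mathrm T}v_u/(\tau\|v_u\|)$, define
$$\gamma_u=\frac{\|v_u\|}{\tau\{\Gamma(t_u)-t_u\}},\qquad a_u'=a_u+\frac{v_u}{\gamma_u}.$$
Thus $a_u'$ is obtained by applying $\Gamma$ to the standardized coordinate of $a_u$ along $v_u$. Consequently:

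- each of the tables $a$ and $a'$ has i.i.d. $\mathcal N(0,\tau^2)$ entries and, taken alone, is independent of $v$;
- $\gamma$ is independent of $v$, and $|\gamma_u|\le\epsilon\sqrt\Delta/\tau\le b$;
- $\gamma_u(a_u'-a_u)=v_u$.

Choose $J_1\in I_1$ and $J_2\in I_2$ uniformly and give them the tables $a$ and $a'$. Give every other variable its own independent table with i.i.d. $\mathcal N(0,\tau^2)$ entries. Writing $\sigma\gamma$ for the entrywise product, define the two active components by
$$f_{J_1}=-F_\gamma,\qquad f_{J_2}(x)=\begin{cases}F_\gamma(2x),&x<1/2,\\(1-\delta)^{-1}F_{\sigma\gamma}(2x-1),&x\ge1/2.\end{cases}$$

*Rows.* Each row is independently of type I or type II, with equal probability.

In a row of type I, the inactive covariates and $x=x_{J_1}$ are independent and uniform. Let $R_\sigma$ reflect the interval $((u-1)/d,u/d)$ about its midpoint when $\sigma_u=-1$ and fix it otherwise. With a fresh uniform variable $\tilde x$, set
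$$x_{J_2}=\begin{cases}x/2&\text{with probability }1/2,\\(1+R_\sigma x)/2&\text{with probability }(1-\delta)/2,\\(1+\tilde x)/2&\text{with probability }\delta/2.\end{cases}$$

In a row of type II, draw a uniform label $(u,l)\in\{1,\dots,d\}\times\{1,\dots,\Delta\}$ and an independent $U$ uniform on $[-1/8,1/8]$. A variable in $I_1$ with table $\bar a$ takes the value
$$\{u-1/2+\langle U+\bar a_{ul}\rangle\}/d,$$
where $\langle\cdot\rangle$ reduces modulo $1$ to $[-1/2,1/2)$. A variable in $I_2$ takes half of the value given by this formula.

Let $\mathcal E$ be the event that all entries of $a$ and $a'$ lie in $[-1/8,1/8]$. By the choice of $\tau$, $\mathrm P(\mathcal E)\to1$. On $\mathcal E$, the regression function on a type II row equals $\gamma_u(a'_{ul}-a_{ul})=v_{ul}$.

We analyze the *idealized mixture*, in which type II responses have mean $v_{ul}$ whether or not $\mathcal E$ holds. Conditioning on $\mathcal E$ changes its law by $o(1)$ in total variation. Let $Z$ consist of $Y$, the row types, the labels and the variables $U$. Let $\nu_k(\cdot\mid Z)$ be the conditional law of an inactive column in $I_k$. The idealized mixture has the form described in Lemma S.4.

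**Lemma S.6.** *For sufficiently small $c_0$, every parameter value in $\mathcal E$ gives a model satisfying Conditions 1–3. Moreover, the hypothesis of Lemma S.4 holds with $\eta=1/20$.*

**Proof.** *Conditions 1 and 2.* Both components are sums of bumps on $d$ or $2d$ equal intervals, with coefficients at most $2b$. This gives Condition 1. Each covariate is uniform on type I rows and has density at most $8$ on type II rows. This gives Condition 2.

*Condition 3.* Let $g,g'$ integrate to zero, and put $g_-(x)=g'(x/2)$ and $g_+(x)=g'((1+x)/2)$. Keeping the first and third branches of a type I row,
$$E\{g(x_{J_1})+g'(x_{J_2})\}^2\ge\tfrac12\|g+g_-\|^2+\tfrac\delta2(\|g\|^2+\|g_+\|^2)\ge\tfrac\delta4(\|g\|^2+\|g'\|^2).$$
The last step uses $\|g'\|^2=(\|g_-\|^2+\|g_+\|^2)/2$ and $\|g_-\|^2\le2\|g+g_-\|^2+2\|g\|^2$. On type I rows the other covariates are independent and uniform, so each contributes $\|g_j\|^2$. These rows have probability $1/2$, and Condition 3 holds with constant $\delta/8=\phi$.

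*Marginal laws.* Let $\mu_0$ be the regression function on a type I row. Since $\chi$ is odd, its values in the three branches are
$$0,\qquad\frac{\delta}{1-\delta}F_\gamma(x),\qquad\frac{F_{\sigma\gamma}(\tilde x)}{1-\delta}-F_\gamma(x).$$
It follows that
$$E(\mu_0\mid x_{J_1})=0,\qquad E(\mu_0\mid x_{J_2})=\frac{\delta(2-\delta)}{1-\delta}F_{\sigma\gamma}(2x_{J_2}-1)\,1\{x_{J_2}\ge1/2\},\tag{S.6}$$
and that $E(\mu_0^2\mid x_{J_k})\le C\delta b^2$ for $k=1,2$.

Fix $k$. Condition on $(v,a)$, the row types and everything in the type II rows. We compare the type I pairs $(x_{iJ_k},y_i)$ with a reference law in which they are i.i.d. from $\mathrm{Uniform}[0,1]\otimes\mathcal N(0,1)$.

Given $\sigma$, the likelihood ratio of one pair is $E\{\exp(\mu_0y-\mu_0^2/2)\mid x_{J_k}\}$, with $y$ held fixed. For two sign vectors $\sigma,\sigma'$, the inner product of these ratios is $E\exp(\mu_0\mu_0')$, where $\mu_0,\mu_0'$ are conditionally independent given $x_{J_k}$. Since $|\mu_0\mu_0'|\le1$, the inequality $e^t\le1+t+t^2$ and (S.6) bound this inner product by
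$$\exp\Big(\frac{C'\delta^2}{d}\sum_u\sigma_u\sigma_u'\gamma_u^2+C\delta^2b^4\Big).$$
Here $0\le C'\le C$ does not depend on the signs, and $C'=0$ when $k=1$.

There are at most $n$ type I rows. Averaging over $\sigma,\sigma'$ and using $\cosh t\le e^{t^2/2}$, the chi-squared divergence from the reference law is at most
$$\exp(Cn\delta^2b^4+Cn^2\delta^4b^4/d)-1\le\exp(Cc_0^4)-1.$$
The last inequality uses $n\phi^2\le d^{2\alpha+1/2}$. For small $c_0$, the total variation distance is therefore at most $1/40$.

Under the reference law, $X_{J_k}$ has conditional law exactly $\nu_k(\cdot\mid Z)$, because its table is Gaussian and independent of $v$. Replacing the reference marginal of $Z$ by the actual one costs at most another $1/40$. ∎

**Proof of Theorem 1.** If $s^3(\log p)^{3/2}r_n(\phi)\ge1$, take $\hat\mu=Y$. Otherwise $s^3(\log p)^{3/2}\le n$, and we use Algorithm 2 with $d$ from (3). Inequality (S.4) holds with probability at least $0.99$. When $d_0=0$ it holds trivially, since then $d=1$.

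For $j\in S\setminus A$, let $h_j=f_j$. For $j\in S\cap A$, let $h_j=\sum_{k>d}\beta_{jk}\psi_k$. Write $\theta_j$ for the coefficients of $h_j$ and put $h=\sum_{j\in S}h_j(X_j)$. Then
$$\mu=g+h+e,\qquad g\in V_{S\cap A},\qquad\|e\|\le n^{-2},$$
where $e$ is the error from rounding the columns. By Condition 1 and (S.4),
$$\sum_j|\theta_j|_d^2\le3sd^{-2\alpha},\qquad\sum_j|\theta_j|_d\le2sd^{-\alpha}.\tag{S.7}$$

Each $h_j$ is one of two deterministic functions. For each of these at most $2s$ functions $\bar h$, the ratio $\|\bar h(X_j)\|^2/(n\|\bar h\|^2)$ has mean at most $5$; zero functions are omitted. With probability at least $0.99$, the ratios sum to at most $1000s$. The Cauchy–Schwarz inequality and (S.7) then give $\|h\|\le Cs\,d^{-\alpha}\sqrt n$.

Each $\mathcal A_j$ is the image of a ball of radius $\rho$ under a linear map with squared Hilbert–Schmidt norm at most $2\sum_k\min\{1,(d/k)^{2\alpha}\}\le Cd$. Put $w=C\sqrt{sd\log p}$. Gaussian concentration and a union bound show that, with probability at least $0.99$, all of the following hold:

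- the projection of $\varepsilon$ on $V_J$ has norm at most $w$ for every $J\subset\{1,\dots,p\}$ with $|J|\le2s$;
- $\sup_{v\in\mathcal A_j}\varepsilon^{\mathrm T}v\le\rho w$ for every $j$;
- $\|\varepsilon\|\le2\sqrt n$, and hence $\|Y\|\le n$.

The first bound covers all subsets, so the dependence of $A$ on the noise is harmless.

The inequality $\|Y-\hat g\|\le\|Y-g\|$ now gives $\|\hat g-g\|\le2(\|h+e\|+w)$. Since $d\le n^{1/(2\alpha+1)}$, this is at most $\rho$ for large $C_2$. Thus $g-\hat g\in\mathcal A_0$. By (S.7), $h\in\operatorname{conv}(\bigcup_j\mathcal A_j)$. Therefore $\mu\in\mathcal C$.

We use the standard Frank–Wolfe bound (Jaggi 2013). For squared distance over a convex set of diameter $D$, with linear subproblems solved to additive error $1$, the optimization error after $t$ steps is at most $4D^2/(t+2)+1$. Here $D^2\le C\rho^2d$. The residuals have norm $O(n)$, so rounding and ignoring the small ball keep the subproblem error below $1$. After $n$ steps, the optimization error is at most $C\rho^2d/n+1\le C\rho w$. Consequently
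$$\|\hat\mu-\mu\|^2\le2\varepsilon^{\mathrm T}(\hat\mu-\mu)+C\rho w\le C\rho w\le Cs^{3/2}(\log p)\,d^{1/2-\alpha}\sqrt n.$$

Finally, by (3) and $(2\alpha-1)/(4\alpha+1)<1/2$,
$$n^{-1/2}d^{1/2-\alpha}\le C(s^3\log p)^{1/2}r_n(\phi).$$
This proves the risk bound. The communication was counted in Section 3. ∎

**Proof of Theorem 2.** First take independent uniform covariates and a single component $F_\gamma$. Use $D=\lceil n^{1/(2\alpha+1)}\rceil$ intervals and independent coefficients $\gamma_u=\pm c_0D^{-\alpha}$. By Bernstein's inequality, with probability tending to one, every bump has squared Euclidean norm of order $1$ on the sample. Lemma S.5 gives
$$R(B,\phi)\ge cn^{-2\alpha/(2\alpha+1)}\tag{S.8}$$
for all $B$ and $\phi$.

If $\phi>1/16$, then $r_n(\phi)\lesssim n^{-2\alpha/(2\alpha+1)}$ and (S.8) suffices. Otherwise use the parameters of Lemma S.6, for which the second term of $r_n(\phi)$ is of order $n^{-1/2}d^{1/2-\alpha}$. If $\Delta=0$, then $d^{\alpha+1/2}>c_0\tau\sqrt n$. That second term is then at most $C\tau^{-1}n^{-2\alpha/(2\alpha+1)}$, and (S.8) again suffices.

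Suppose $\Delta\ge1$. By Lemmas S.4 and S.6, if $B\le cp$ with $c$ small, the idealized mixture is within total variation distance $1/5$ of a law under which $\hat\mu$ is generated from $Z$ alone.

Work under that law. The type I responses are independent of $v$, because $(\gamma,\sigma)$ is. Given the labels, the type II responses follow the model of Lemma S.5. The signs are $v_{ul}/\epsilon$, and $e_{ul}$ is $\epsilon$ times the indicator vector of the label $(u,l)$.

Each label count is $\mathrm{Binomial}(n,1/(2L))$, and $L\le\sqrt n$. Thus all $\|e_{ul}\|^2$ lie in $[1/4,1]$ with probability tending to one. Also
$$L\ge\max\{d,\ c_0\tau d^{1/2-\alpha}\sqrt n/2\},$$
which tends to infinity uniformly in $d$. By Lemma S.5, with probability tending to one,
$$n^{-1}\|\hat\mu-\mu\|^2\ge cL/n\ge c\tau n^{-1/2}d^{1/2-\alpha}.$$

Under the actual mixture conditioned on $\mathcal E$, this event has probability at least $4/5-o(1)$. Hence it has probability greater than $1/2$ for some admissible parameter value. Combining this with (S.8) proves the theorem. ∎

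**Proof of Theorem 3.** (a) We have $d_0+1\ge c\{n\phi^2/(s^3\log p)\}^{2/(4\alpha+1)}$. If $d_0\ge1$, apply Lemma S.3. If $d_0=0$, the stated threshold exceeds $1$ for large $C$, and no component reaches it.

(b) Use the construction of Lemma S.6 with $\Delta=1$, $v=0$, $a'=a$ and $\gamma_u=b$ for every $u$. The event $\mathcal E$ still has probability tending to one, since $d\le n$, and the proof of the lemma is unchanged. Both active components have squared norm at least $b^2\int\chi^2\ge c(1+n\phi^2)^{-4\alpha/(4\alpha+1)}$.

Under the comparison law of Lemma S.4, the list is independent of $J_1$. It therefore contains $J_1$ with probability at most $(p/12)/(p/3)=1/4$. Under the actual mixture conditioned on $\mathcal E$, this probability is at most $1/4+1/5+o(1)<1/2$. Some admissible parameter value has the stated property. ∎
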